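# Integration of Convex Functions with a Rank-One Nonconvex Perturbation in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Hantoute and Salas showed that every Banach space without the Radon-Nikodým property (RNP) carries a lower semicontinuous (lsc) epi-pointed function with empty Fenchel subdifferential. We determine exactly how much nonconvexity along one linear functional is needed for this to happen. Let $X$ be a real Banach space, $\ell\in X^*\setminus\{0\}$, and let $\varphi$ be a proper lsc function on $\mathbb R$. Consider the proper epi-pointed functions $g+\varphi\circ\ell$ with $g$ convex and lsc. All of them can be integrated from their Fenchel subdifferential if and only if $X$ has the RNP or each strictly concave minorant of $\varphi$ on an interval touches $\varphi$ at only countably many points. Otherwise, one of them has no subgradient at all. In particular, outside the RNP a $C^2$ function $\varphi$ is allowed only if it is convex, whereas some nonconvex $C^1$ functions and the indicators of all nonempty closed sets are allowed.

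## 1. Introduction

By the theorems of Moreau [14] and Rockafellar [15], a proper lsc convex function on any Banach space is determined up to a constant by its subdifferential. For a nonconvex function, the object to recover is the closed convex envelope. For lsc epi-pointed functions, this was done in finite dimensions by Benoist and Daniilidis [1], and in spaces with the RNP by Correa, García and Hantoute [5].

Correa, Hantoute and Salas [6] replaced the RNP by a condition on the function, which they call SDPD. They also constructed, on each Banach space without the RNP, an lsc epi-pointed function with empty subdifferential [6, Proposition 4.2]. Their paper ends by asking for familiar conditions, for instance of continuity type, which make a function on an SDPD space an SDPD function. Related geometric properties are studied in [16].

Behind these results lie two theorems on minimization under small linear perturbations. That of Bishop-Phelps and Brøndsted-Rockafellar [2, 4] requires convexity and holds in every Banach space. That of Bourgain and Stegall [3, 17] requires no convexity and characterizes the RNP (see [3, 12]). We ask how far one can move away from convexity before the RNP becomes necessary. On $c_0$ one cannot move far. The function
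$$f(x)=\sum_{n\ge1}x_n^{2n+2}-\Big(\sum_{n\ge1}2^{-n}x_n\Big)^2$$
has an everywhere finite conjugate. At each point, its second derivative along the $n$-th unit vector is negative for large $n$, so $f$ has no subgradient.

We answer the question completely for functions of the form $g+\varphi\circ\ell$, where $g$ is convex and lsc, $\ell$ is a nonzero functional, and $\varphi$ is a proper lsc function of one variable. Theorem 4.7 gives the following alternative.

- If no strictly concave function on an interval touches $\varphi$ from below at uncountably many points, then the Bishop-Phelps theorem and the integration theorem hold for all proper epi-pointed $g+\varphi\circ\ell$, in every Banach space.
- Otherwise, in every Banach space without the RNP and for every $\ell\ne0$, some proper epi-pointed $g+\varphi\circ\ell$ has empty subdifferential everywhere.

The second assertion sharpens [6, Proposition 4.2], where nothing controls the nonconvexity of the example. The first is the harder one. It uses a continuous form of the Brøndsted-Rockafellar theorem, in the line of work of De Bernardi and Veselý [7, 8, 18], together with a fact on fibers of Lipschitz maps into the plane.

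Section 2 contains the notation and Section 3 three auxiliary lemmas. The characterization is proved in Section 4. In Section 5 we test the criterion on examples. We also show that, outside the RNP, weak lower semicontinuity and Lipschitz continuity on bounded sets never suffice to make all epi-pointed functions SDPD.

## 2. Notation

Throughout, $X$ and $Z$ are real Banach spaces, and topological terms refer to the norm unless stated otherwise. We put $\mathbb R_\infty=\mathbb R\cup\{+\infty\}$ and denote by $\Gamma_0(X)$ the set of proper lsc convex functions on $X$. The indicator and support functions of a set $K$ are $I_K$ and $\sigma_K$, and $B_X$ is the closed unit ball.

For a proper $f:X\to\mathbb R_\infty$, we write $f^*$, $\overline{\rm co}\,f$ and $\partial f$ for its conjugate, closed convex envelope and Fenchel subdifferential. Thus $x^*\in\operatorname{Im}\partial f$ exactly when $f-x^*$ attains its infimum.

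The function $f$ is *epi-pointed* if $\Omega_f:=\operatorname{Int}[\operatorname{dom}f^*]$ is nonempty. Then $f^*$ is continuous on $\Omega_f$. An epi-pointed $f$ is *SDPD* [6] if, for a dense set of $x^*\in\Omega_f$, the set $\partial f^*(x^*)\subseteq X^{**}$ is the weak\* closed convex hull of $(\partial f)^{-1}(x^*)$. In that case $\Omega_f\cap\operatorname{Im}\partial f$ is dense in $\Omega_f$.

The space $X$ has the RNP if and only if each bounded operator $L^1[0,1]\to X$ is represented by a bounded strongly measurable function [10].

A *Cantor set* is a subset of $\mathbb R$ homeomorphic to $\{0,1\}^{\mathbb N}$. Every uncountable Borel subset of $\mathbb R$ contains one. Probability densities on a compact set $\Delta\subseteq\mathbb R$ are identified with measures, and their weak convergence is tested on $C(\Delta)$. Finite sets count as countable.

## 3. Preliminary results on support functionals and operators

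The first lemma is only a tool. Results of this kind, under additional assumptions, appear in [7, 18]. We prove the version we need by combining partitions of unity with the duality argument of Marques Alves and Svaiter [13].

**Lemma 3.1.** *Let $k\in\Gamma_0(Z)$ have bounded domain, let $D$ be a compact metric space, and let $\iota:D\to Z^*$ be continuous. For every $\varepsilon>0$ there is a continuous $\zeta:D\to\operatorname{Im}\partial k$ with $\|\zeta-\iota\|\le\varepsilon$ on $D$.*

*Proof.* We use the following selection principle. Let $\Phi_y$, $y\in D$, be convex functions on a Banach space, each with infimum $0$, and let $y\mapsto\Phi_y(b)$ be upper semicontinuous for every $b$. Then, for $\eta>0$, there is a continuous map $b(\cdot)$ with $\Phi_y(b(y))<\eta$ on $D$. Indeed, cover $D$ by finitely many open sets $\{y:\Phi_y(b_i)<\eta\}$ and average the $b_i$ with a subordinate partition of unity.

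Put $E(z,z^*)=k(z)+k^*(z^*)-\langle z^*,z\rangle\ge0$. Suppose that $(a,a^*):D\to Z\times Z^*$ is continuous and $E(a,a^*)<\delta^2$ on $D$. With $a,a^*$ evaluated at $y$, define
$$\begin{aligned}\Phi_y(b,b^*)&=E(b,b^*)+\langle b^*-a^*,b-a\rangle+\tfrac12\|b-a\|^2+\tfrac12\|b^*-a^*\|^2\\&=E(a,b^*)+E(b,a^*)-E(a,a^*)+\tfrac12\|b-a\|^2+\tfrac12\|b^*-a^*\|^2.\end{aligned}$$
The first expression shows that $\Phi_y\ge E$ and that $\Phi_y(b,b^*)$ is continuous in $y$. The second shows that $\Phi_y$ is convex. Moreover, for the continuous convex function $q=\frac12\|\cdot-a\|^2-a^*$,
$$\Phi_y(b,b^*)=k(b)+q(b)+k^*(b^*)+q^*(-b^*),$$
so $\inf\Phi_y=0$ by Fenchel duality.

Select a continuous $(b,b^*)$ with $\Phi_y(b(y),b^*(y))<\delta^2/4$. Then $E(b,b^*)<(\delta/2)^2$, and the second expression gives $\|b-a\|\le2\delta$ and $\|b^*-a^*\|\le2\delta$.

Since $k^*$ is finite and Lipschitz, the selection principle applied to $E(\cdot,\iota(y))$ provides a starting pair with $a^*=\iota$ and $\delta=\varepsilon/4$. Iterating the previous step, we obtain continuous pairs converging uniformly to some $(z,\zeta)$ with $\|\zeta-\iota\|\le\varepsilon$. As $E$ is lsc, $E(z,\zeta)=0$, that is, $\zeta(y)\in\partial k(z(y))$ for all $y$. $\square$

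In the next lemma, it is essential that the fiber is chosen before the convex function. The second case of the proof is akin to the factorization of Lipschitz maps through trees by Wenger and Young [19], which we do not need.

**Lemma 3.2.** *Let $W\subseteq Z^*$ be nonempty, open and convex, and let $L:W\to\mathbb R^2$ be Lipschitz. There is $A\in L(W)$ such that $L^{-1}(A)$ meets $\operatorname{Im}\partial k$ for every $k\in\Gamma_0(Z)$ with bounded domain.*

*Proof.* If $L$ is constant, apply Lemma 3.1 with $D$ a point. Assume that $L$ is not constant.

*Case 1: for some affine $\iota:\mathbb R^2\to Z^*$ with $\iota(0)\in W$, the map $L\circ\iota$ has an invertible derivative at $0$.*

After a linear change of variables, this derivative is the identity. Put $A=L(\iota(0))$. Choose a closed disc $D$ with center $0$ and radius $r$ such that $\iota(D)\subseteq W$ and $|L(\iota(y))-A-y|\le r/2$ on $D$.

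Given $k$, Lemma 3.1 provides a continuous $\zeta:D\to W\cap\operatorname{Im}\partial k$ with $|L\circ\zeta-L\circ\iota|\le r/2$. The map $y\mapsto y+A-L(\zeta(y))$ sends $D$ into itself. At a Brouwer fixed point $y$ we have $L(\zeta(y))=A$.

*Case 2: there is no such $\iota$.*

By Rademacher's theorem, for every affine $\iota:\mathbb R^2\to Z^*$ the Jacobian of $L\circ\iota$ vanishes almost everywhere on $\iota^{-1}(W)$. Stokes' formula holds for Lipschitz maps, by mollification. Hence $\int_{L\circ\gamma}\vartheta=0$ whenever $\vartheta$ is a smooth $1$-form on $\mathbb R^2$ and $\gamma$ bounds a triangle in $W$. Since $W$ is convex, for polygonal paths $\gamma$ in $W$ this integral depends only on the endpoints of $\gamma$.

Choose $z_0^*,z_1^*\in W$ with, say, $L_1(z_0^*)<L_1(z_1^*)$, and let $\gamma_0$ be the segment from $z_0^*$ to $z_1^*$. Let $\vartheta=\chi(y_1)\,dy_1$, where $\chi$ is smooth, has integral $1$, and has compact support strictly between these two values. Then $\int_{L\circ\gamma_0}\vartheta=1$. Let $Q$ be the compact set of points of the curve $L\circ\gamma_0$ which lie in $\operatorname{supp}\vartheta$.

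We claim that, for some $A\in Q$, the fiber $L^{-1}(A)$ meets every path from $z_0^*$ to $z_1^*$ in $W$. Otherwise, for each $A\in Q$ there is such a path $\gamma_A$ in the open set $W\setminus L^{-1}(A)$, and it can be taken polygonal. Some open neighborhood $O_A$ of $A$ misses $L\circ\gamma_A$. Take finitely many smooth functions $\chi_i$, supported in sets $O_{A_i}$, with sum $1$ on $Q$. Then
$$1=\sum_i\int_{L\circ\gamma_0}\chi_i\vartheta=\sum_i\int_{L\circ\gamma_{A_i}}\chi_i\vartheta=0,$$
which proves the claim.

This $A$ differs from $L(z_0^*)$ and $L(z_1^*)$, so two small balls in $W$ around $z_0^*$ and $z_1^*$ miss its fiber. Given $k$, Lemma 3.1 applied to $\gamma_0$ yields a path in $W\cap\operatorname{Im}\partial k$ from the first ball to the second. Complete it by two segments to a path from $z_0^*$ to $z_1^*$. The completed path meets $L^{-1}(A)$, necessarily at a point of $\operatorname{Im}\partial k$. $\square$

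The last lemma is a form of the failure of the RNP adapted to a given functional. It rests on the classical use of weak\* densities.

**Lemma 3.3.** *Let $X$ lack the RNP, let $\ell\in X^*\setminus\{0\}$ and let $C$ be a Cantor set. There are a compact set $\Delta\subseteq[0,1]$ of positive measure, a continuous injection $c:\Delta\to C$, a bounded operator $S:L^1(\Delta)\to X$ and $\delta>0$ such that:*

(i) *$\ell(S\rho)=\int_\Delta c\rho$ for all $\rho\in L^1(\Delta)$.*

(ii) *If probability densities $\rho_n$ converge weakly to a Dirac mass, then $\limsup_n\|S\rho_n-x\|\ge\delta$ for every $x\in X$.*

*Proof.* Fix $v$ with $\ell(v)=1$. The hyperplane $\ker\ell$ lacks the RNP, so there is a nonrepresentable operator $S_0:L^1[0,1]\to\ker\ell$. Let $Y$ be the separable closed span of $v$ and the range of $S_0$. Projecting along $v$, we see that $S_0$ is not representable in $Y$ either.

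Let $j:Y\to\ell^\infty$, $jy=(\langle y_i^*,y\rangle)_i$, be a linear isometric embedding. Choose Borel versions $e_i$ of $S_0^*y_i^*$, bounded by $\|S_0\|$, and put $e=(e_i):[0,1]\to\ell^\infty$. The functions $\|e(\cdot)-jy\|$ are measurable, and hence so is $\operatorname{dist}(e(\cdot),jY)$. If the latter vanished almost everywhere, $j^{-1}e$ would be strongly measurable and would represent $S_0$. So it is at least $2\delta$ on a set of positive measure, for some $\delta>0$.

By Lusin's theorem, this set contains a compact set $\Delta$ of positive measure, without rational points, on which every $e_i$ is continuous. Being compact and totally disconnected, $\Delta$ admits a continuous injection $c$ into $C$. Put
$$S\rho=S_0\rho+\Big(\int_\Delta c\rho\Big)v.$$
Then (i) holds. If $\rho_n$ converges weakly to the Dirac mass at $\omega$, then $jS\rho_n\to e(\omega)+c(\omega)jv$ coordinatewise. Hence $\liminf_n\|S\rho_n-S\rho_m\|\ge2\delta$ for every $m$, which gives (ii). $\square$

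## 4. Main result: Characterization of the admissible perturbations

In this section $\ell\in X^*\setminus\{0\}$ is fixed, and $\varphi:\mathbb R\to\mathbb R_\infty$ is proper and lsc. We denote by $\mathcal F_\varphi$ the family of all proper epi-pointed functions $g+\varphi\circ\ell$ with $g\in\Gamma_0(X)$.

**Definition 4.1 (Countable contact).** The function $\varphi$ has *countable contact* if, for every compact interval $I$ and every continuous strictly concave $\kappa:I\to\mathbb R$ with $\kappa\le\varphi$ on $I$, the set $\{t\in I:\kappa(t)=\varphi(t)\}$ is countable.

**Definition 4.2 (Integrability).** A proper epi-pointed $f$ is *integrable* if, for every proper $h:X\to\mathbb R_\infty$ with $\partial f(x)\subseteq\partial h(x)$ for all $x$, there is $c\in\mathbb R$ such that $h^*=f^*+c$ on $\Omega_f$.

Since $f^*$ is determined by its values on $\Omega_f$, this gives
$$\overline{\rm co}\,f(x)=\sup_{x^*\in\Omega_f}\{\langle x^*,x\rangle-h^*(x^*)\}+c.$$
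When $\operatorname{dom}f^*=X^*$, it means $\overline{\rm co}\,f=\overline{\rm co}\,h+c$, which is the conclusion of [6, Theorem 4.8] in that case.

We begin with the counterexample.

**Proposition 4.3.** *Suppose that $X$ lacks the RNP and $\varphi$ does not have countable contact. There is a closed bounded convex set $K$ such that $f=I_K+\varphi\circ\ell$ is proper, $\operatorname{dom}f^*=X^*$, and $\partial f(x)=\emptyset$ for all $x$.*

*Proof.* Let $\kappa:I\to\mathbb R$ violate Definition 4.1. Its contact set is closed and uncountable, so it contains a Cantor set $C$. Apply Lemma 3.3 and put
$$K=\overline{\{S\rho:\rho\text{ is a probability density on }\Delta\}}.\tag{1}$$
Then $\ell(K)$ is an interval contained in $I$. Fix $x^*\in X^*$ and let $\theta=S^*x^*\in L^\infty(\Delta)$. We claim that
$$\inf(f-x^*)\le\kappa(c(\omega))-\theta(\omega)\quad\text{for almost every }\omega\in\Delta.\tag{2}$$

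Let $x_n$ be the image under $S$ of the normalized characteristic function of $\Delta\cap[\omega-\frac1n,\omega+\frac1n]$. By Lebesgue's differentiation theorem, for almost every $\omega$ these points are defined, $\langle x^*,x_n\rangle\to\theta(\omega)$ and $\ell(x_n)\to c(\omega)$. As $c$ is injective, after discarding at most two more values of $\omega$ there are $y_\pm\in K$ with $\ell(y_-)<c(\omega)<\ell(y_+)$.

Moving $x_n$ slightly toward $y_-$ or $y_+$, we get $x_n'\in K$ with $\ell(x_n')=c(\omega)$ and $\|x_n'-x_n\|\to0$. Since $f(x_n')=\kappa(c(\omega))$, this proves (2) and shows that $f$ is proper. Also, $f$ is bounded below and has bounded domain, so $\operatorname{dom}f^*=X^*$.

Now let $x=\lim S\rho_n\in K$, where the $\rho_n$ are probability densities. We may assume that they converge weakly to a probability measure $\mu$. By Lemma 3.3, $\mu$ is not a Dirac mass and $\ell(x)=\int c\,d\mu$. Integrate (2) against $\rho_n$ and pass to the limit. Since $c$ is injective and $\kappa$ is strictly concave,
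$$\inf(f-x^*)\le\int\kappa\circ c\,d\mu-\langle x^*,x\rangle<\kappa(\ell(x))-\langle x^*,x\rangle\le f(x)-\langle x^*,x\rangle.$$
Hence $x^*\notin\partial f(x)$. $\square$

For the converse we need to assemble many concave minorants into a single one.

**Lemma 4.4.** *Let $C$ be a Cantor set in an open interval $J$. Suppose that for each $t\in C$ there is a concave $\kappa_t:J\to\mathbb R$ with $\kappa_t\le\varphi$ on $J$ and $\kappa_t(t)=\varphi(t)$, and that*
$$\min\Big\{\kappa_t\Big(\frac{t+u}2\Big),\kappa_u\Big(\frac{t+u}2\Big)\Big\}>\frac{\varphi(t)+\varphi(u)}2\quad\text{for all }t<u\text{ in }C.\tag{3}$$
*Then $\varphi$ does not have countable contact.*

*Proof.* Choose a supergradient $d_t$ of $\kappa_t$ at $t$, and put $\kappa=\varphi$ on $C$. By (3),
$$d_r>\frac{\kappa(r')-\kappa(r)}{r'-r}>d_{r'}\tag{4}$$
for all $r<r'$ in $C$.

Let $(t,u)$ be a bounded component of $\mathbb R\setminus C$. Let $A$ be the affine function that agrees with $\varphi$ at $t$ and $u$, and let $q$ be its slope. By (3) and concavity, there is $\gamma>0$ such that $\kappa_t(r)-A(r)\ge\gamma(r-t)$ on the left half of $[t,u]$, and $\kappa_u(r)-A(r)\ge\gamma(u-r)$ on the right half. In particular, $d_t\ge q+\gamma$ and $d_u\le q-\gamma$. For $t<r<u$ define
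$$\kappa(r)=A(r)+\frac{\gamma(r-t)(u-r)}{2(u-t)},\qquad d_r=\kappa'(r).$$
Then $\kappa\le\varphi$ on $[t,u]$, and (4) holds for all $r<r'$ in $[t,u]$.

The relation (4) between $r$ and $r'$ is transitive, so it holds for all $r<r'$ in $\operatorname{co}C$. Therefore $\kappa$ is Lipschitz and strictly concave on $\operatorname{co}C$. It is a minorant of $\varphi$ whose contact set contains $C$. $\square$

**Proposition 4.5.** *If $\varphi$ has countable contact and $f\in\mathcal F_\varphi$, then $\Omega_f\cap\operatorname{Im}\partial f$ is dense in $\Omega_f$.*

*Proof.* Write $f=g+\varphi\circ\ell$, and suppose that an open ball $U\subseteq\Omega_f$ misses $\operatorname{Im}\partial f$. We will verify the hypotheses of Lemma 4.4.

Shrinking $U$, we may assume that it has radius $r$ and that $|f^*|\le M$ on the concentric ball of radius $2r$. For $x^*\in U$ we then have $f-x^*\ge r\|\cdot\|-M$ and $\inf(f-x^*)\le M$. So, for large $R$, adding $I_{RB_X}$ to $g$ changes neither the infimum nor the minimizers of $f-x^*$ for any $x^*\in U$. We may therefore assume that $\operatorname{dom}g\subseteq RB_X$. Then $g$ and $f$ are bounded below.

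Let $J=\ell(\operatorname{dom}g)$, a bounded interval. For $x^*\in X^*$ and $t\in J$ put
$$m(x^*)=\inf(f-x^*),\qquad\kappa(x^*,t)=m(x^*)-\inf_{\{\ell=t\}}(g-x^*).$$
The function $\kappa$ is real-valued, concave in $t$ and $2R$-Lipschitz in $x^*$. Hence it is jointly continuous on $X^*\times\operatorname{Int}J$. Moreover,
$$\varphi(t)-\kappa(x^*,t)=\inf_{\{\ell=t\}}(f-x^*)-m(x^*)\ge0.\tag{5}$$

Let $T(x^*)$ be the set of cluster points of the sequences $(\ell(x_n))$, where $(x_n)$ runs over the minimizing sequences of $f-x^*$. It has the following properties.

- **(T1)** $T(x^*)$ is a nonempty compact subset of $\overline J$. The map $T$ has closed graph, and so it is upper semicontinuous.
- **(T2)** For $t\in\operatorname{Int}J$, we have $t\in T(x^*)$ if and only if $\kappa(x^*,t)=\varphi(t)$.
- **(T3)** $\max T(x^*)\le\min T(x^*+s\ell)$ for $s>0$.

Property (T1) follows by a diagonal argument from the boundedness of $\operatorname{dom}f$. Property (T2) follows from (5), because $\varphi-\kappa(x^*,\cdot)$ is lsc on $\operatorname{Int}J$. For (T3), let $(x_n)$ and $(y_n)$ be minimizing for $f-x^*$ and $f-x^*-s\ell$. Adding the two inequalities of approximate optimality gives $s\,\ell(y_n-x_n)\ge-o(1)$.

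*Step 1. Every nonempty open $V\subseteq U$ contains some $x^*$ for which $T(x^*)$ carries a probability measure $\nu$ with*
$$\int\varphi\,d\nu<\varphi\Big(\int t\,d\nu(t)\Big).\tag{6}$$

The function $F=\overline{\rm co}\,f$ belongs to $\Gamma_0(X)$ and has bounded domain. By Lemma 3.1 there are $x^*\in V$ and $x\in X$ with $F(x)-\langle x^*,x\rangle=m(x^*)$. Since $x^*\notin\operatorname{Im}\partial f$, we have $F(x)<f(x)$.

Choose finitely supported probability measures $\pi_n$ on $\operatorname{dom}f$, with barycenters tending to $x$, such that $\limsup\int f\,d\pi_n\le F(x)$. Then
$$\int\big(f-x^*-m(x^*)\big)\,d\pi_n\to0.$$
We may assume that the images of $\pi_n$ under $\ell$ converge weakly to a probability measure $\nu$ on $\overline J$. Its barycenter is $\ell(x)$.

The integrand above is nonnegative. For each neighborhood $N$ of $T(x^*)$, it is bounded away from $0$ on $\{\ell\notin N\}$. So $\nu$ is carried by $T(x^*)$. The convexity of $g$ and the lower semicontinuity of $g$ and $\varphi$ give
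$$g(x)+\int\varphi\,d\nu\le F(x)<g(x)+\varphi(\ell(x)).$$
The first inequality shows that $g(x)$ is finite, and (6) follows.

In particular, $T$ is not single-valued throughout any nonempty open subset of $U$. If an endpoint of $J$ belonged to $T(x^*)$ for all $x^*$ in such a subset, (T3) would force $T$ to reduce to that endpoint there. Together with (T1), this shows that the set of $x^*\in U$ for which $T(x^*)$ contains an endpoint of $J$ is nowhere dense. Shrinking $U$, we assume from now on that $T(U)\subseteq\operatorname{Int}J$.

*Step 2. Every nonempty open $V\subseteq U$ contains some $x^*$ such that $\kappa(x^*,\cdot)$ is not affine on $\operatorname{co}T(x^*)$.*

Suppose that this fails for $V$. Identify $X$ with $Z\times\mathbb R$, where $Z=\ker\ell$ and $\ell(z,t)=t$. Take $x_0^*=(z_0^*,s_0)\in V$ as in Step 1.

If $T(x_0^*)$ were an interval, $\varphi$ would be affine on it by (T2), contrary to (6). Hence there are $\alpha<\beta$ with $[\alpha,\beta]\subseteq\operatorname{co}T(x_0^*)\setminus T(x_0^*)$. Shrinking $V$ around $x_0^*$, we may assume that $T(V)$ misses $[\alpha,\beta]$. For $x^*=(z^*,s)$ put
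$$\Lambda(z^*,s)=\inf_{\{\ell\le\alpha\}}(f-x^*)-\inf_{\{\ell\ge\beta\}}(f-x^*).$$
Both infima are finite, $\Lambda$ is Lipschitz, $\Lambda(z_0^*,s_0)=0$, and
$$\Lambda(z^*,s')-\Lambda(z^*,s)\ge(\beta-\alpha)(s'-s)\quad\text{for }s'>s.$$
Thus $\Lambda(z^*,\cdot)$ has a unique zero $s(z^*)$, and $s(\cdot)$ is Lipschitz. Choose an open ball $W$ around $z_0^*$ on which $\xi(z^*):=(z^*,s(z^*))$ belongs to $V$.

Let $z^*\in W$. Since $T(\xi(z^*))$ misses $[\alpha,\beta]$, one of the two infima defining $\Lambda(\xi(z^*))$ equals $m(\xi(z^*))$. Hence both do, and $T(\xi(z^*))$ has points on both sides of $[\alpha,\beta]$. By our supposition, $\kappa(\xi(z^*),\cdot)$ coincides on $\operatorname{co}T(\xi(z^*))$ with an affine function $L(z^*)$. Identifying an affine function with its values at $\alpha$ and $\beta$, we obtain a Lipschitz map $L:W\to\mathbb R^2$.

Let $A\in L(W)$ be the affine function given by Lemma 3.2. By (T2), for every $z^*\in L^{-1}(A)$ the largest point of $T(\xi(z^*))$ to the left of $\alpha$ is
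$$a=\max\{t\le\alpha:\varphi(t)=A(t)\}.$$
This number does not depend on $z^*$, so we can apply Lemma 3.2 to $k=g(\cdot,a)\in\Gamma_0(Z)$. We get $z^*\in L^{-1}(A)$ and $z\in Z$ with $z^*\in\partial k(z)$.

The point $(z,a)$ minimizes $f-\xi(z^*)$ on $\{\ell=a\}$. By (T2) and (5), it is a global minimizer. This contradicts $\xi(z^*)\in U$.

*Step 3. Construction of a Cantor set.*

On $U\times\operatorname{Int}J$, write $(x^*,t)\prec(y^*,u)$ if $t<u$ and
$$\min\Big\{\kappa\Big(x^*,\frac{t+u}2\Big),\kappa\Big(y^*,\frac{t+u}2\Big)\Big\}>\frac{\kappa(x^*,t)+\kappa(y^*,u)}2.$$
This is an open condition.

Let $V\subseteq U$ be nonempty and open, and let $\varepsilon>0$. Take $x^*\in V$ as in Step 2, and put $t=\min T(x^*)$ and $u=\max T(x^*)$. The concave function $\kappa(x^*,\cdot)$ is not affine on $[t,u]$, so $(x^*,t)\prec(x^*,u)$. Choose an open neighborhood $O\subseteq V$ of $x^*$ and open intervals $N_0\ni t$, $N_1\ni u$, of length less than $\varepsilon$, such that each element of $O\times N_0$ precedes each element of $O\times N_1$.

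By (T1) and (T3), $T(x^*-s\ell)\subseteq N_0$ and $T(x^*+s\ell)\subseteq N_1$ for small $s>0$. By (T1) again, there are closed balls $B_0,B_1\subseteq O$, of positive radius less than $\varepsilon$, with $T(B_i)\subseteq N_i$.

Repeat this construction in the interior of each ball obtained, with $\varepsilon=2^{-n}$ at stage $n$. By completeness, each branch $\tau\in\{0,1\}^{\mathbb N}$ determines a functional $x_\tau^*$, and $T(x_\tau^*)$ is a single point $t_\tau$. The map $\tau\mapsto t_\tau$ is continuous and injective, and $(x_\tau^*,t_\tau)\prec(x_{\tau'}^*,t_{\tau'})$ whenever $t_\tau<t_{\tau'}$.

By (5) and (T2), the functions $\kappa(x_\tau^*,\cdot)$ on $\operatorname{Int}J$ satisfy the hypotheses of Lemma 4.4. So $\varphi$ does not have countable contact, a contradiction. $\square$

The passage from density to integration follows the method of [5, 6]. It does not require the full SDPD condition.

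**Lemma 4.6.** *If $f$ is proper and epi-pointed, and $D=\Omega_f\cap\operatorname{Im}\partial f$ is dense in $\Omega_f$, then $f$ is integrable.*

*Proof.* Let $\partial f\subseteq\partial h$. If $x^*\in D$ and $x^*\in\partial f(x)$, then $h^*(x^*)$ is finite and $x\in\partial f^*(x^*)\cap\partial h^*(x^*)$. For a fixed $y^*\in D$ this gives
$$h^*(x^*)\le h^*(y^*)+\langle x^*-y^*,x\rangle.$$
Since $\partial f^*$ is locally bounded on $\Omega_f$ and $h^*$ is lsc, $h^*$ is finite on $\Omega_f$, and hence continuous there.

Taking weak\* cluster points, we see that $f^*$ and $h^*$ have a common subgradient in $X^{**}$ at every point of $\Omega_f$. Their restrictions to any segment in $\Omega_f$ therefore have the same derivative almost everywhere. So $h^*-f^*$ is constant on $\Omega_f$. $\square$

**Theorem 4.7.** *Let $X$ be a real Banach space, let $\ell\in X^*\setminus\{0\}$, and let $\varphi:\mathbb R\to\mathbb R_\infty$ be proper and lsc. The following are equivalent.*

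(a) *$X$ has the RNP or $\varphi$ has countable contact.*

(b) *For every $f\in\mathcal F_\varphi$, the set $\Omega_f\cap\operatorname{Im}\partial f$ is dense in $\Omega_f$.*

(c) *Every $f\in\mathcal F_\varphi$ is integrable.*

(d) *Every $f\in\mathcal F_\varphi$ has a subgradient at some point.*

*Proof.* If $X$ has the RNP, every lsc epi-pointed function is SDPD [6, Proposition 5.1]. Together with Proposition 4.5, this proves (a)⇒(b). Lemma 4.6 gives (b)⇒(c).

If $\partial f$ is empty everywhere, then $\partial f\subseteq\partial I_{\{x\}}$ for every $x\in X$. Integrability would make $f^*-\langle\cdot,x\rangle$ constant on $\Omega_f$ for every $x$, which is impossible. So (c)⇒(d). Finally, Proposition 4.3 gives (d)⇒(a). $\square$

## 5. Some examples and consequences for SDPD functions

We first decide countable contact in several classes of functions.

**Proposition 5.1.**

(i) *If the graph of $\varphi$ over its domain is covered by the graphs of countably many convex functions, then $\varphi$ has countable contact. This applies to $I_E$ and $\operatorname{dist}(\cdot,E)$ for every nonempty closed $E\subseteq\mathbb R$.*

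(ii) *A concave $\varphi:\mathbb R\to\mathbb R$ has countable contact if and only if the closed support of the measure $\varphi''$ is countable.*

(iii) *A function $\varphi\in C^2(\mathbb R)$ has countable contact if and only if it is convex.*

*Proof.* (i) A strictly concave function and a convex function agree at no more than two points. The graphs of the two examples are covered by countably many lines.

(ii) If the support is countable, (i) applies. Otherwise it contains a Cantor set $C$ which avoids the countably many endpoints of its complementary intervals. Then $\varphi$ is not affine between any two points of $C$, and Lemma 4.4 applies with $\kappa_t=\varphi$.

(iii) A convex $\varphi$ is covered by (i). A nonconvex one is strictly concave on some interval. $\square$

Assertion (iii) does not extend to $C^1$ functions.

**Proposition 5.2.** *There is a nonconvex $\varphi\in C^1(\mathbb R)$ with countable contact.*

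*Proof.* By the contraction principle, there is a continuous $w:[0,1]\to[-1,1]$ with $w(0)=1$ and $w(1)=-1$, which is affine on $[\frac1{20},\frac{19}{20}]$ and satisfies
$$w(t)=\tfrac14+\tfrac34w(20t)\ \text{ on }[0,\tfrac1{20}],\qquad w(t)=-\tfrac14+\tfrac34w(20t-19)\ \text{ on }[\tfrac{19}{20},1].$$
On the middle interval, $w$ increases from $-\frac12$ to $\frac12$. Extend $w$ continuously by constants, and let $\varphi$ be a primitive of $w$. It is $C^1$, and it is not convex because $w(0)>w(1)$.

Let $C$ be the Cantor set generated by $t\mapsto t/20$ and $t\mapsto(t+19)/20$. If $t$ lies in $[0,\frac1{20}]$ or in $[\frac{19}{20},1]$, then
$$\varphi(t)-\varphi(\tfrac12)\ge\tfrac9{80}-\tfrac1{20}>0.$$
So a concave minorant on an interval cannot touch $\varphi$ in both of these intervals.

On each interval in the construction of $C$, the function $\varphi$ is a positive multiple of a rescaled copy of $\varphi|_{[0,1]}$, plus an affine function. Hence a concave minorant touches $\varphi$ at no more than one point of $C$. On each component of $\mathbb R\setminus C$ the function $\varphi$ is convex, so a strictly concave minorant touches it at most twice there. $\square$

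For $\varphi(t)=-\varepsilon t^2$, the counterexample can be made finite and regular, with the same convex part for all $\varepsilon>0$. The quadratic estimate at the end of the proof is of the kind used in [11] for norm-attaining operators of rank two.

**Theorem 5.3.** *Let $X$ lack the RNP and let $\ell\in X^*\setminus\{0\}$. There is an equivalent norm $p$ on $X$, with unit ball $B$ and dual norm $p_*$, such that:*

(i) *If $x^*$ attains its supremum on $B$, then $s\mapsto p_*(x^*+s\ell)$ is not differentiable at $0$. In particular, each line parallel to $\ell$ contains only countably many such functionals.*

(ii) *For every $\varepsilon>0$, the function*
$$f=\max\{p-1,0\}^3-\varepsilon\ell^2$$
*is weakly lsc and Lipschitz on bounded sets, and $\operatorname{dom}f^*=X^*$. For no $x^*\in X^*$ does $f-x^*$ have a local minimizer.*

*If $X^*$ is separable, $p$ can be chosen so that these functions $f$ are of class $C^1$.*

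*Proof.* Apply Lemma 3.3 with $C\subseteq[1,2]$, define $K$ by (1), and let $B$ be the closure of $\operatorname{co}(K\cup-K)+\frac\delta2B_X$. Then
$$p_*(x^*)=\max\{\sigma_K(x^*),\sigma_K(-x^*)\}+\tfrac\delta2\|x^*\|.\tag{7}$$

(i) Let $x^*$ attain its supremum at $x\in B$, and suppose that the derivative exists. Both convex summands in (7) are then differentiable at $x^*$ along $\ell$. The slopes of $s\mapsto\sigma_K(x^*+s\ell)$ lie in $[1,2]$, and those of $s\mapsto\sigma_K(-x^*-s\ell)$ lie in $[-2,-1]$. Hence $\sigma_K(x^*)\ne\sigma_K(-x^*)$, and by symmetry we may assume that $\sigma_K(x^*)>\sigma_K(-x^*)$.

Approximate $x$ by points of $\operatorname{co}(K\cup-K)+\frac\delta2B_X$. Since $\langle x^*,x\rangle=p_*(x^*)$, the weight of $-K$ in these points tends to $0$. We obtain probability densities $\rho_n$ with
$$\langle x^*,S\rho_n\rangle\to\sigma_K(x^*),\qquad\limsup_n\|S\rho_n-x\|\le\delta/2.$$

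Put $\theta=S^*x^*$. The function $s\mapsto\sigma_K(x^*+s\ell)=\operatorname{ess\,sup}(\theta+sc)$ has a derivative $t$ at $0$. Using both $s$ and $-s$, we get, as $s\downarrow0$,
$$s|c-t|\le\sigma_K(x^*)-\theta+o(s)\quad\text{almost everywhere},$$
where $o(s)$ does not depend on the point of $\Delta$. Integrate against $\rho_n$, let $n\to\infty$, and then let $s\downarrow0$. This gives $\int|c-t|\rho_n\to0$. Since $c$ is a continuous injection of a compact set, $\rho_n$ converges weakly to a Dirac mass, contrary to Lemma 3.3(ii).

The last assertion of (i) holds because a finite convex function on $\mathbb R$ has only countably many points of nondifferentiability.

(ii) Only the assertion on local minimizers needs proof. Write $g=\max\{p-1,0\}^3$. Suppose that $x$ is a local minimizer of $f-x^*$, and put $y^*=x^*+2\varepsilon\ell(x)\ell$. For $y$ near $x$,
$$g(y)-g(x)\ge\langle y^*,y-x\rangle+\varepsilon\,\ell(y-x)^2.$$
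Let $r=\max\{p(x),1\}$, so that $x\in rB$ and $g\le g(x)$ on $rB$. Apply the inequality to $x+\lambda(y-x)$, with a fixed small $\lambda>0$. We obtain
$$\langle y^*,y-x\rangle\le-\lambda\varepsilon\,\ell(y-x)^2\quad\text{for all }y\in rB.$$
Consequently
$$0\le r\,p_*(y^*+s\ell)-\langle y^*+s\ell,x\rangle\le\frac{s^2}{4\lambda\varepsilon}\quad\text{for all }s\in\mathbb R.$$
So $y^*$ attains its supremum on $B$ at $x/r$, and $p_*$ is differentiable at $y^*$ along $\ell$. This contradicts (i).

Finally, if $X^*$ is separable, we may start from an equivalent norm whose dual is locally uniformly rotund [9, Chapter II]. Adding a continuous seminorm preserves this property, so $p_*$ has it by (7). Then $p$ is Fréchet differentiable away from $0$ [9, Chapter II], and $f$ is of class $C^1$. $\square$

Since an SDPD function has subgradients, Theorem 5.3 and [6, Proposition 5.1] give the following.

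**Corollary 5.4.** *A real Banach space $X$ has the RNP if and only if every epi-pointed function $g-\ell^2$, with $\ell\in X^*$ and $g$ convex and Lipschitz on bounded sets, is SDPD.*

This limits the search for continuity conditions proposed at the end of [6]. On any Banach space without the RNP, whether or not it is an SDPD space, weak lower semicontinuity and Lipschitz continuity on bounded sets do not make an epi-pointed function SDPD. When the dual is separable, adding $C^1$ smoothness does not help.

Our characterization concerns perturbations of rank one, and Step 2 of Proposition 4.5 uses the order of the real line. We leave open the corresponding characterization for $g+\varphi\circ P$, where $P:X\to\mathbb R^n$ is a bounded linear surjection and $n\ge2$.
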